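# Sharp Regret Rates for Capacity Investment with Demand Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qi, Ahn and Sinha (2017) showed that a firm that learns a stationary demand while paying to adjust its capacity can earn within a fraction $O(n^{-1/3})$ of the optimal profit, where $n$ is the market size. We improve this guarantee in their asymptotic regime, with periods of length of order $n^{-1/3}$, continuous capacity and nonnegative linear adjustment costs. Under their finite-variance assumption, a policy with $O(\log\log n)$ adjustments comes within $O(n^{-1/2})$ of the optimal profit. With a finite moment of order $9/4$, the gap is $O(n^{-5/9})$. Only the first-period decision uses the prior. We also determine the order of the minimax regret against a firm that is told the demand distribution after the first period. Under a third-moment bound, we find this order for every limit on the number of adjustments and every level of managerial hurdles. With unlimited adjustments and no hurdles, we find it for every moment bound of order between two and three. The lower bounds assume that expansion is costly and that the starting capacity is below the largest possible demand rate.

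*Subject classifications:* capacity investment; demand learning; minimax regret; limited adjustments.

*Area of review:* Operations and Supply Chains

## 1. Introduction

A firm that builds capacity for a new product can err in two ways. If it builds too much, it must carry the surplus or pay to remove it. If it builds too little and expands later, it pays the full price for equipment that serves only part of the product's life. Demand data reduce the first risk, but waiting for the data raises the second cost.

Qi, Ahn and Sinha (2017), henceforth QAS, model this trade-off. They propose a two-step heuristic for a firm that can adjust once and a multi-step heuristic for a firm that can adjust repeatedly. Both set capacity equal to observed average demand. Their Propositions 3 and 6 give the same guarantee for the two: a relative profit loss of $O(n^{-1/3})$. This leaves open whether further adjustments improve the rate, and what happens between the two extreme scenarios.

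QAS measure the loss against a deterministic upper bound. We show that even the optimal policy can fall short of that bound by order $n^{-1/3}$, so a faster rate needs a tighter bound. We use the profit of a firm that is told the demand distribution after the first period. We keep the QAS period length, take capacity to be continuous and adjustment costs to be nonnegative, and obtain three results.

First, we improve the guarantee relative to the optimal policy from $O(n^{-1/3})$ to $O(n^{-1/2})$ under finite variance, and to $O(n^{-5/9})$ under a finite moment of order $9/4$ (Proposition 4). This requires a different policy. If expansion is costly and some demand type exceeds the initial capacity, both QAS heuristics do lose order $n^{-1/3}$.

Second, under a third-moment bound, the minimax regret with $K$ adjustments has order

$$
\phi_n(K)=n^{-(2-r_K)/3}\,\bigl(1+2^{-K}\log n\bigr)^{(1-r_K)/2},\qquad r_K=\frac1{3-2^{2-K}}, \tag{1}
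$$

uniformly in $K\in\{1,2,\dots,\infty\}$ (Proposition 1). Some values are:

| $K$ | 1 | 2 | 3 | $\infty$ |
|---|---|---|---|---|
| Order of regret | $n^{-1/3}$ | $n^{-1/2}(\log n)^{1/4}$ | $n^{-8/15}(\log n)^{3/10}$ | $n^{-5/9}$ |

Proposition 2 extends this to unit costs that rise with each adjustment.

Third, with unlimited adjustments, $9/4$ is exactly the moment order needed to guarantee $n^{-5/9}$ uniformly (Proposition 3). The minimax lower bounds in the second and third results assume a positive expansion cost and a starting capacity below the largest demand rate.

Section 2 discusses earlier work and Section 3 sets up the model. Sections 4 and 5 treat limited and unlimited adjustments, and Section 6 concludes. All proofs are in the supplement.

## 2. Literature Review

Eberly and Van Mieghem (1997) show that control band policies are optimal when capacity is costly to reverse, and QAS add Bayesian demand learning. Our model is that of QAS, and our policies are control bands with estimated thresholds.

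The closest later work is Chen, Li, Qi and Wang (2025), on joint capacity and pricing decisions with an unknown demand curve. They obtain regret of order $\sqrt T$ in the horizon $T$, up to logarithms, by changing capacity cautiously. They also find that order $\log\log T$ adjustments suffice. Their problem includes price experimentation. In the fixed-price model studied here, the optimal loss over $J$ periods under a third-moment bound is of order $J^{1/3}$ standard deviations of one period's demand.

Several papers study learning with irreversible decisions. Jia, Li and Ravi (2023) move to the cautious end of a confidence interval in markdown pricing and obtain squared-logarithmic regret for well-separated demand families. We borrow this principle. Our rates differ because a postponed investment has a cost that is linear in its size, which makes it best to stop adjusting early. Jacquillat and Li (2024) derive tight rates for irreversible facility openings in a few rounds, with a coverage objective.

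Methodologically, we use several known ideas:

- The recursion $u_{k+1}=P\sqrt{u_k}$ behind our adjustment dates comes from learning with few switches or batches (Cesa-Bianchi et al. 2013, Perchet et al. 2016; see also Simchi-Levi and Xu 2019).
- Confidence widths of the form $\sqrt{\log(t^*/t)/t}$ appear in Audibert and Bubeck (2009).
- Analyzing capacity unit by unit is standard in singular control (Guo and Tomecek 2008).
- Our bounds for empirical quantiles follow the data-driven newsvendor literature surveyed by Chen and Ma (2024).
- Our change of measure is of the type used by Brown and Low (1996).

We are not aware of earlier results that give the rates in Propositions 1–3.

## 3. General Model

**Demand.** Let $N$ be a process with stationary independent increments, $N(0)=0$, $E N(t)=t$ and $\operatorname{Var}N(t)=\sigma^2t$, where $\sigma>0$. Cumulative demand at time $t$ is $N(n\lambda t)$, and the type $\lambda\in[0,M]$ is unknown. Let $\mathcal N_2$ be the class of all such processes. For $2<q\le3$ and a fixed $B$, let $\mathcal N_q$ be the subclass with $E|N(1)-1|^q\le B$.

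As in QAS, periods have length $\tau\asymp n^{-1/3}$. Let $H>0$ be the planning horizon minus the leadtime, and put

$$
J=H/\tau-1,\qquad m=n\tau,\qquad \omega=\sqrt m,\qquad s=m\lambda .
$$

We take $J$ to be an integer. Note that $J\asymp\omega\asymp n^{1/3}$. Given $\lambda$, the period demands $D_1,D_2,\dots$ are i.i.d. with mean $s$ and variance $\sigma^2s$. Let $F$ be their distribution function and $Q(u)=\inf\{y\ge0:F(y)\ge u\}$.

**Decisions and costs.** We measure capacity in units of demand per period, so the initial capacity is $x_{-1}=m\mu_0$. For $t=0,\dots,J$, the firm chooses a position $x_t\ge0$ after seeing $D_1,\dots,D_t$, possibly at random. This position serves period $t+1+l$, where $l$ is the leadtime in periods. We call $x_0$ the *opening position*. Both QAS heuristics take $x_0=m\mu_0$.

Each unit of demand earns $p$. Capacity has overhead cost $c_0$, and excess demand is outsourced at cost $c_1$. The expected operating cost of position $x$ is therefore

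$$G(x)=c_0x+c_1E(D_1-x)^+.$$

Raising or lowering the capacity rate by one unit costs $c_a$ or $\gamma_a$, respectively. Changing the position by $u$ thus costs $JA(u)$, where

$$A(u)=au^++gu^-,\qquad a=\frac{c_a}{J\tau},\qquad g=\frac{\gamma_a}{J\tau}.$$

Given $\lambda$, the expected profit is

$$(J+1)ps-E\sum_{t=0}^J\bigl[G(x_t)+JA(x_t-x_{t-1})\bigr].$$

**Assumption 1** (in force throughout). $c_a,\gamma_a\ge0$, $(c_1-c_0)H>c_a$ and $c_0H>\gamma_a$.

The last two conditions are the nontriviality conditions of QAS, in strict form. QAS also allow a salvage value, $\gamma_a<0$, which we discuss in Section EC.3. Define the critical fractiles

$$\alpha=\frac{c_1-c_0-a}{c_1},\qquad \beta=\frac{c_1-c_0+g}{c_1}.$$

There is a constant $\eta>0$ with $3\eta\le\alpha\le\beta\le1-3\eta$ for all large $n$.

**Upper bound.** Let $W(x_0)=J\min_{x\ge0}[G(x)+A(x-x_0)]$. The *loss* of a capacity path is

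$$\mathcal L=\sum_{t=1}^J\bigl[G(x_t)+JA(x_t-x_{t-1})\bigr]-W(x_0).$$

**Lemma 1 (Informed firm).** *Every path has $\mathcal L\ge0$. Equality holds if $x_1=\dots=x_J$ is the point of $[Q(\alpha),Q(\beta)]$ nearest to $x_0$.*

Thus $W(x_0)$ is the optimal remaining cost of a firm that is told $F$ after its opening decision. Profit is of order $n$, so we define the *regret* of a policy as

$$\rho_n(N,\lambda)=E\mathcal L/n .$$

Regret controls the gap to the optimal policy. Given $N$ and a prior on $\lambda$, let $\bar x_0$ solve the one-dimensional convex problem

$$\min_{x\ge0}\;E_\lambda\bigl[JA(x-m\mu_0)+G(x)+W(x)\bigr]. \tag{2}$$

The expected cost of any policy is the objective in (2) at its opening position, plus $E\mathcal L$. Let $V^*$ be the optimal expected profit with unlimited adjustments. By Lemma 1, the profit $V$ of any policy that opens at $\bar x_0$ satisfies

$$0\le V^*-V\le n\sup_\lambda\rho_n(N,\lambda). \tag{3}$$

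Our upper bounds on $\rho_n$ hold for every opening position, except in Proposition 2. The minimax lower bounds need the following condition.

**Assumption 2.** $c_a>0$, and $x_0\le m\mu$ for a fixed $\mu\in[0,M)$.

All statements are for sufficiently large $n$. The constants $c,C>0$ may change from line to line. They, and the threshold on $n$, depend only on the costs, $H,M,\sigma,q,B,\mu$ and the constants in $\tau\asymp n^{-1/3}$, unless we say otherwise. In particular, they do not depend on $\lambda$ or $K$.

## 4. Capacity Investment with Limited Adjustment Opportunities

A policy *uses $K$ adjustments* if $x_t\ne x_{t-1}$ for at most $K$ values of $t\ge1$. The dates may depend on the data.

### 4.1. Near-Optimal Heuristic and Performance Evaluation

Our heuristics act at predetermined dates. At each date the firm computes an interval, called a band, and moves to its nearest point. Let $\hat Q_t$ be defined like $Q$ from the empirical distribution of $D_1,\dots,D_t$. We use two kinds of band:

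- The *range band* with margin $w$ is $\bigl[(\min_{i\le t}D_i-w)^+,\ (\max_{i\le t}D_i+w)^+\bigr]$.
- The *quantile band* with margin $\delta$ is $\bigl[\hat Q_t(\alpha-\delta),\ \hat Q_t(\beta+\delta)\bigr]$.

Let $K_n=\lfloor\log_2\log J\rfloor$. For $K\le K_n$, define

$$\Lambda=1+2^{-K}\log J,\qquad P=(J/\sqrt\Lambda)^{r_K},\qquad \Psi_K=P\sqrt\Lambda,\qquad u_k=P^{\,2-2^{2-k}}.$$

Direct calculation gives

$$u_1=1,\qquad u_{k+1}=P\sqrt{u_k},\qquad u_K=J/\Psi_K,\qquad \omega\Psi_K/n\asymp\phi_n(K). \tag{4}$$

**Table 1. The $K$-band heuristic**

| Step | Action |
|---|---|
| 1 | Replace $K$ by $\min\{K,K_n\}$. Set $t_k=\lceil4^{k-K}u_k\rceil$ for $k=1,\dots,K$, so that $t_1=1$. |
| 2 | At date 1, use the range band with $w=2\sigma\sqrt{Mm\log t_K}$. |
| 3 | At each date $t\in\{t_2,\dots,t_K\}$, use the quantile band with $\delta=\sqrt{\log(t_K/t)/t}$. |
| 4 | Make no adjustment after date $t_K$. |

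For $K=1$ the margin is zero, and we recover the two-step heuristic of QAS.

**Proposition 1 (Optimal regret: $K$ adjustments).** *Let $K\in\{1,2,\dots,\infty\}$, possibly depending on $n$.*

*(i) The $K$-band heuristic has $\rho_n(N,\lambda)\le C\phi_n(K)$ for all $N\in\mathcal N_3$, $\lambda\in[0,M]$ and $x_0\ge0$.*

*(ii) Let Assumption 2 hold and let $N(t)=\sigma^2\Pi(t/\sigma^2)$, where $\Pi$ is a unit-rate Poisson process. Every policy that uses $K$ adjustments, even one that knows $N$, has $\sup_\lambda\rho_n(N,\lambda)\ge c\,\phi_n(K)$.*

Under these conditions, the two-step heuristic has the best worst-case rate for one adjustment, and a second adjustment already improves the exponent from $1/3$ to $1/2$. Since $r_K-1/3\asymp2^{-K}$, the rate $n^{-5/9}$ is attainable if and only if $K\ge\log_2\log n-O(1)$.

The intuition for the exponent $5/9$ is as follows. After $t$ observations, a cautious firm is about $\omega/\sqrt t$ short of its final capacity. It will pay for these units anyway, so each period without them costs an amount proportional to the shortfall. Adjusting until date $t^*$ therefore costs about $\omega\sqrt{t^*}$. The error that is never corrected has only a quadratic cost, about $J\omega/t^*$ in total. The two costs balance at $t^*=J^{2/3}$, where the loss is $\omega J^{1/3}\asymp n^{4/9}$.

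### 4.2. Managerial Hurdles

In the general model of QAS, an adjustment that follows $i$ earlier ones has unit costs $c_a+i\Delta$ and $\gamma_a+i\Delta$. Take $x_0=m\mu_0$. The informed firm adjusts at most once, so its cost does not change. We add the surcharges paid by a policy to its loss.

**Proposition 2 (Optimal regret: Managerial hurdles).** *Let $x_0=m\mu_0$ and $\Delta\in(0,1]$, possibly depending on $n$. Both parts of Proposition 1 hold with $\phi_n(K)$ replaced by*

$$\phi_n(K)+n^{-1/3}\Delta\sqrt{\log(e/\Delta)},$$

*with constants independent of $\Delta$. For part (i), replace $t_K$ by $\min\{t_K,1/\Delta\}$ in Step 2 of Table 1.*

Costs increase with $\Delta$, and a single adjustment incurs no surcharge. Hence, under the same conditions, every fixed $\Delta>0$ gives the order $n^{-1/3}$.

## 5. Capacity Investment with Unlimited Adjustment Opportunities

We now set $\Delta=0$ and weaken the moment condition.

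### 5.1. Near-Optimal Heuristic and Performance Evaluation

With heavy tails, one unusually large order in the first period can trigger a large and lasting overinvestment. The next heuristic uses a wider first band and narrows it quickly. It makes at most $K_n+2$ adjustments after the opening and needs no knowledge of $\sigma$, $M$ or $B$.

**Table 2. The robust band heuristic for moment order $q$**

| Step | Action |
|---|---|
| 1 | Take $t_2,\dots,t_K$ from Table 1 with $K=K_n$. Set $\bar q=\min\{q,9/4\}$. |
| 2 | At date 1, use the range band with $w=n^{1/\bar q}$. |
| 3 | At date 2, use the range band with $w=n^{5/12}$. |
| 4 | At each date $t\in\{\lceil\log^2J\rceil,t_2,\dots,t_K\}$, use the quantile band with $\delta=\sqrt{\log(t_K/t)/t}$. Then stop adjusting. |

Define

$$
\psi_n(q)=\begin{cases}n^{-4/9},&q=2,\\ n^{-(1-1/q)},&2<q<9/4,\\ n^{-5/9},&9/4\le q\le3.\end{cases}
$$

**Proposition 3 (Optimal regret: Moment conditions).** *Let $q\in[2,3]$.*

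*(i) The robust band heuristic has $\rho_n(N,\lambda)\le C\psi_n(q)$ for all $N\in\mathcal N_q$, $\lambda\in[0,M]$ and $x_0\ge0$.*

*(ii) For each fixed $N\in\mathcal N_2$, the heuristic with $q=2$ has $\sup_{\lambda,x_0}\rho_n(N,\lambda)=O(n^{-1/2})$. The constant may depend on $N$.*

*(iii) Let Assumption 2 hold and, if $q>2$, let $B$ exceed a constant that depends only on $\sigma$. Every policy has $\sup_{N\in\mathcal N_q,\,\lambda}\rho_n(N,\lambda)\ge c\,\psi_n(q)$.*

Parts (ii) and (iii) are consistent because the worst process in (iii) changes with $n$. We do not claim that the rate in (ii) is tight for a fixed process.

### 5.2. Heuristic vs. Optimal Policy

We return to the Bayesian setting of QAS, with a fixed $N\in\mathcal N_2$ and a fixed prior on finitely many types. Their deterministic upper bound is

$$V^d=n\,E_\lambda\bigl[(p-c_0)\lambda H-c_a(\lambda-\mu_0)^+-\gamma_a(\mu_0-\lambda)^+\bigr],$$

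which we assume is positive. Let $V^{ts}$ and $V^{ms}$ be the profits of their two heuristics, with positions truncated at zero. Let $V^{rb}$ be the profit of the robust band heuristic opened at $\bar x_0$.

**Proposition 4 (Gap to the optimal policy).** *The following hold, with constants that may depend on $N$, $\mu_0$ and the prior.*

*(i) With $q=2$, we have $1-V^{rb}/V^*=O(n^{-1/2})$. If $E|N(1)|^{9/4}<\infty$, then with $q=9/4$ we have $1-V^{rb}/V^*=O(n^{-5/9})$.*

*(ii) Suppose that $c_a>0$ and that some type $\lambda>\mu_0$ has positive probability. Then each of*

$$1-V^{ts}/V^*,\qquad 1-V^{ms}/V^*,\qquad 1-V^*/V^d$$

*is at least $cn^{-1/3}$.*

The result can also be read in the QAS criterion $R=1-V/V^d$. Under the conditions of (ii), the optimal policy has $R^*\asymp n^{-1/3}$. Our heuristic satisfies $R^{rb}/R^*\to1$, whereas $R^{ts}/R^*$ and $R^{ms}/R^*$ stay bounded away from 1. The proof shows that the QAS heuristics incur this excess loss after the opening decision, so it is not caused by our use of the prior in (2).

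## 6. Conclusions

In the QAS regime, repeated adjustments improve the convergence rate when the firm approaches its target cautiously and stops adjusting early. Under a third-moment bound and Assumption 2, the best worst-case regret moves from $n^{-1/3}$ with one adjustment to $n^{-5/9}$ with about $\log_2\log n$ adjustments. A fixed managerial hurdle removes this gain in the rate.

Our results are asymptotic, and we have not tuned the heuristics for small markets. Sharp constants, other period lengths and nonstationary demand remain open.

---

# Supplement Materials

## EC.1. Derivation of the loss

**Proof of Lemma 1.** For almost every $y\ge0$,

$$G'(y)=c_1(F(y)-\alpha)-a=c_1(F(y)-\beta)+g,\qquad |G'(y)|\le c_1 .$$

Say that *unit* $y$ is on at date $t$ if $x_t>y$, and off otherwise. Put

$$(f(y),\kappa(y))=\begin{cases}(F(y)-\alpha,\ a),&y\ge x_0,\\(\beta-F(y),\ g),&y<x_0.\end{cases}$$

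Let $j(y)$ be the number of dates at which the state of the unit differs from its state at date 0. Each such date adds $c_1f-\kappa$ to the operating cost. Let $\Gamma(y)$ be $a$ times the number of switches on plus $g$ times the number of switches off. Define

$$\ell=j\,(c_1f-\kappa)+J\Gamma+Jc_1f^-.$$

The cost of dates $1,\dots,J$ is then $JG(x_0)-Jc_1\int f^-+\int\ell$. We have

$$\ell=Jc_1f^-\quad\text{if the unit never switches.} \tag{EC.1}$$

If the unit first switches at date $t$, then $\Gamma\ge\kappa$ and $j\le J-t+1$. Hence

$$\ell\ \ge\ j\,c_1f^++(J-j)\kappa\ \ge\ \max\bigl\{(t-1)\kappa,\ J\min(c_1f^+,\kappa)\bigr\}. \tag{EC.2}$$

So $\ell\ge0$ in all cases. The constant path in the lemma switches, once and at date 1, every unit with $f<0$ and no unit with $f>0$. It therefore has $\ell\equiv0$. It follows that $W(x_0)=JG(x_0)-Jc_1\int f^-$ and

$$\mathcal L=\int_0^\infty\ell(y)\,dy\ge0. \qquad\square$$

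For a band $[L,U]\subset[0,\infty)$, define its *distance*, *overshoot* and *shortfall* by

$$d=|L-Q(\alpha)|+|U-Q(\beta)|,$$

$$O=\int_0^L(F-\alpha)^++\int_U^\infty(\beta-F)^+,\qquad S=\int_L^\infty(\alpha-F)^++\int_0^U(F-\beta)^+ .$$

Note that $O\le(L-Q(\alpha))^++(Q(\beta)-U)^+$ and $O+S\le d$.

**Lemma EC.1 (Loss of a band policy).** *A policy that uses bands $[L_k,U_k]$ at dates $1=t_1<\dots<t_K\le J$ satisfies*

$$\mathcal L\le c_1J\Bigl(\sum_{k=1}^KO_k+S_K\Bigr)+c_1\sum_{k=2}^Kt_k\,(d_{k-1}+d_k).$$

**Proof.** The quantity $\ell-Jc_1f^-$ is a sum over the switches of the unit. A switch on at date $t$ contributes

$$(J-t+1)G'+Ja=Jc_1(F-\alpha)-(t-1)G',$$

and a switch off contributes $Jc_1(\beta-F)+(t-1)G'$. The leading term of the first switch is $Jc_1f$, and $f+f^-=f^+$. So for a unit that switches, $\ell$ is at most the sum of $Jc_1(F-\alpha)^+$ per switch on, $Jc_1(\beta-F)^+$ per switch off, and $c_1(t-1)$ per switch at date $t$.

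A switch on at $t_k$ requires $y<L_k$, and a switch off requires $y\ge U_k$. This gives the terms $O_k$. For $k\ge2$, the move at $t_k$ starts in $[L_{k-1},U_{k-1}]$, so its length is at most $d_{k-1}+d_k$. This gives the last sum.

A unit that never switches has $y\ge L_K$ if $y\ge x_0$, and $y<U_K$ if $y<x_0$. By (EC.1), these units contribute at most $c_1JS_K$. $\square$

## EC.2. Proofs and additional technical details

### EC.2.1. Estimates for demand and bands

We use two published inequalities. Here $\Phi$ is the standard normal distribution function.

- **Bikelis (1966).** Let $Y_i$ be independent and centered, with total variance $v^2>0$, and let $2<q\le3$. Then, for all $y$,
$$\Bigl|\Pr\Bigl(\sum_i Y_i\le y\Bigr)-\Phi(y/v)\Bigr|\le \frac{C\sum_i E|Y_i|^q}{v^q+|y|^q}.$$
The case $q=3$ contains the Berry–Esseen theorem.
- **Massart (1990).** The empirical distribution function $\hat F_t$ of $t$ i.i.d. observations satisfies $\Pr(\sup_y|\hat F_t(y)-F(y)|>z)\le2e^{-2tz^2}$ for $z>0$.

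Let $C_*=\sigma\sqrt{M/\eta}$.

**Lemma EC.2 (Demand distribution).** *Let $N\in\mathcal N_q$ with $q\in[2,3]$, and let $\eta\le u\le v\le1-\eta$.*

*(i) $|Q(u)-s|\le\sigma\sqrt{s/\eta}\le C_*\omega$, and $E(\hat Q_t(u)-s)^2\le C_*^2\omega^2$.*

*(ii) $\Pr(|D_1-s|>y)\le\exp\bigl(-y^2/(2\sigma^2Mm)\bigr)+Cmy^{-q}$ for $y>0$.*

*(iii) $Q(v)-Q(u)\le C\omega(v-u+\xi)$ with $\xi=1$. If $q>2$, or if $C$ may depend on $N$, this holds with $\xi=1/\omega$.*

**Proof.** (i) Any distribution has mass at least $\eta$ on each closed side of its $u$-quantile. The squared distance from that quantile to $s$ is thus at most $\eta^{-1}$ times the second moment about $s$. Taking the positive part does not increase the distance to $s\ge0$. Apply this to $F$ and to $\hat F_t$.

(ii) For $q=2$, use Chebyshev's inequality. For $q>2$ and $s>0$, write

$$D_1-s=Y_1+\dots+Y_k+Y',\qquad k=\lfloor s\rfloor,$$

where the $Y_i$ are independent copies of $Y=N(1)-1$ and $Y'$ is the remaining centered increment. Jensen's inequality gives $E|Y'|^q\le B$. Now apply the inequality of Bikelis and the bound $2(1-\Phi(z))\le e^{-z^2/2}$ for $z\ge0$.

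(iii) Part (i) gives the claim for $\xi=1$, and also for $\xi=1/\omega$ when $s<2$. Let $s\ge2$. Choose $b$ such that

$$\Pr(|Y|\le b)\ge3/4,\qquad \operatorname{Var}(Y\mid |Y|\le b)\ge\sigma^2/2.$$

This is possible because $E[Y^2;|Y|>b]\to0$ as $b\to\infty$. For $q>2$ this expectation is at most $Bb^{2-q}$, so one $b$ serves the whole class.

In the decomposition above, let $I=\{i:|Y_i|\le b\}$. Condition on $I$, on $Y'$ and on the $Y_i$ with $i\notin I$. Let $Z$ be the conditional mean of $D_1-s$, so that $EZ^2\le\sigma^2s$. By Markov's inequality, the event

$$\{|I|\ge k/2,\ |Z|\le2\sigma\sqrt s\}$$

has probability at least $1-\frac12-\frac14=\frac14$. On this event, $D_1-s-Z$ is conditionally a sum of order $s$ i.i.d. centered variables, each bounded by $2b$ and with variance at least $\sigma^2/2$. The Berry–Esseen theorem then gives

$$F(y')-F(y)\ge\frac{c(y'-y)-C}{\sqrt s}$$

for all $y<y'$ within $\sigma\sqrt{s/\eta}$ of $s$. If $Q(u)<Q(v)$, take $y=Q(u)$ and let $y'\uparrow Q(v)$. The left side is at most $v-u$, so $Q(v)-Q(u)\le C\sqrt s\,(v-u)+C$. $\square$

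**Lemma EC.3 (Accuracy of the bands).** *Let $\xi$ be as in Lemma EC.2(iii).*

*(i) A quantile band with $\log^2J\le t\le J$ and $0\le\delta\le\eta$ satisfies*

$$Ed\le C\omega(\delta+t^{-1/2}+\xi),\qquad EO\le C\omega\bigl[e^{-2t\delta^2}t^{-1/2}(t^{-1/2}+\xi)+J^{-2}\bigr].$$

*If $\delta=0$, the second bound also holds for $ES$.*

*(ii) A range band with $t\in\{1,2\}$ satisfies $Ed\le C(\omega+w)$. If $w\ge2C_*\omega$, then*

$$EO\le\int_{w-C_*\omega}^\infty\Pr(|D_1-s|>y)^t\,dy .$$

**Proof.** (i) Let $Z=\sup_y|\hat F_t(y)-F(y)|$. Lemma EC.2(i) gives $Ed^2\le C\omega^2$. By the Cauchy–Schwarz inequality,

$$E[d;Z>\eta]\le C\omega e^{-t\eta^2}\le C\omega J^{-2}.$$

This also bounds the contribution of $\{Z>\eta\}$ to $EO$ and $ES$. On $\{Z\le\eta\}$,

$$Q(\alpha-\delta-Z)\le L\le Q(\alpha-\delta+Z),\qquad Q(\beta+\delta-Z)\le U\le Q(\beta+\delta+Z),$$

and all these levels lie in $[\eta,1-\eta]$. Thus $d\le C\omega(\delta+Z+\xi)$.

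Put $Z'=(Z-\delta)^+$. The first integrand of $O$ vanishes outside $[Q(\alpha),Q(\alpha+Z'))$ and is at most $Z'$ there. The second vanishes outside $[Q(\beta-Z'),Q(\beta))$ and is at most $Z'$ there. Hence $O\le C\omega Z'(Z'+\xi)$. When $\delta=0$, the same reasoning gives $S\le C\omega Z(Z+\xi)$.

Integrating Massart's inequality gives

$$EZ\le Ct^{-1/2},\qquad EZ'\le Ce^{-2t\delta^2}t^{-1/2},\qquad EZ'^2\le Ce^{-2t\delta^2}t^{-1},$$

which proves (i).

(ii) The bound on $Ed$ follows from Lemma EC.2(i) and $E|D_i-s|\le C\omega$. Also,

$$O\le(L-Q(\alpha))^++(Q(\beta)-U)^+\le\Bigl(\min_{i\le t}|D_i-s|-w+C_*\omega\Bigr)^+ .$$

Take expectations and use independence. $\square$

### EC.2.2. Capacity investment with limited adjustment opportunities

**Proof of Proposition 1(i).** For $K\ge K_n$ we have $2^{-K}\log J\le2$, and so $\phi_n(K)\asymp n^{-5/9}$. We may therefore assume $K\le K_n$.

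*The dates.* For large $n$ we have $J^{0.3}\le P\le J$ and $4^K\le\log^2J$. Hence, for $2\le k\le K$,

$$\log^2J\le J^{1/4}\le4^{k-K}u_k\le t_k\le2\cdot4^{k-K}u_k .$$

It follows that $t_{k+1}\ge2t_k$ and that all quantile margins are at most $\eta$. Also $J/\Psi_K\le t_K\le J$. For $1\le k<K$, equation (4) gives

$$\frac{t_{k+1}}{\sqrt{t_k}}\le8\cdot2^{k-K}P$$

and

$$1+\log\frac{t_K}{t_k}\le2+(K-k)\log4+2^{2-k}\log J\le C\,2^{K-k}\Lambda .$$

*The distance terms.* Apply Lemma EC.3 with $\xi=1/\omega\le Ct_k^{-1/2}$. For every $k\ge1$,

$$Ed_k\le C\omega\sqrt{\bigl(1+\log(t_K/t_k)\bigr)/t_k}.$$

This bound decreases in $k$. Therefore

$$\sum_{k=2}^Kt_k\,E(d_{k-1}+d_k)\le C\omega P\sqrt\Lambda\sum_{k<K}2^{(k-K)/2}\le C\omega\Psi_K. \tag{EC.3}$$

*The quantile bands.* At date $t_k$ we have $e^{-2t_k\delta^2}=(t_k/t_K)^2$. Since the dates at least double,

$$\sum_{k=2}^KEO_k+ES_K\le C\omega\Bigl(\sum_k\frac{t_k}{t_K^2}+\frac K{J^2}\Bigr)\le\frac{C\omega}{t_K}. \tag{EC.4}$$

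For $K=1$, this bound follows instead from $ES_1\le Ed_1\le C\omega$.

*The first band.* If $w<2C_*\omega$, then $t_K$ is bounded and $EO_1\le Ed_1\le C\omega/t_K$. Otherwise put $y_0=w-C_*\omega$, so that $y_0\ge C_*\omega$ and $y_0^2\ge w^2/2-C_*^2\omega^2$. Lemmas EC.2(ii) and EC.3(ii), with $q=3$, give

$$EO_1\le C\omega\exp\Bigl(-\frac{w^2}{4\sigma^2Mm}\Bigr)+\frac{Cm}{y_0^2}\le\frac{C\omega}{t_K}+C\le\frac{C\omega}{t_K}. \tag{EC.5}$$

The last step uses $t_K\le J\le C\omega$.

Since $J/t_K\le\Psi_K$, Lemma EC.1 and (EC.3)–(EC.5) give $E\mathcal L\le C\omega\Psi_K$. $\square$

For the lower bounds, let $\bar\mu=(\mu+M)/2$. For real $t\in[1,J]$, let $X_t=\max\{x_i:0\le i\le t\}$. Under Assumption 2, $a\ge c_a/H>0$.

The next lemma says that a policy with small regret must stay well below its target at each date, but cannot leave much of its investment until later.

**Lemma EC.4 (Caution and delay).** *Take the setting of Proposition 1(ii), with no limit on adjustments. Let*

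$$\zeta=\min\{1,\sigma\sqrt M/6\},\qquad \theta(s)=s+\sigma\Phi^{-1}(\alpha)\sqrt s,\qquad \theta=\theta(mM).$$

*There is a constant $\varepsilon_0>0$ with the following property. Let $\Psi\in[J^{1/3},J]$ and $0<\varepsilon\le\varepsilon_0$, and suppose that a policy has $\sup_\lambda E\mathcal L\le\varepsilon\omega\Psi$. Put*

$$t^*=J/\Psi,\qquad h(t)=\zeta\sqrt{\bigl(1+\log(t^*/t)\bigr)/t}.$$

*Then the following hold under $\lambda=M$.*

*(i) For $1\le t\le t^*$, $\ \Pr\bigl(X_t>\theta-\omega h(t)\bigr)\le C\sqrt\varepsilon\,(t/t^*)^{1/4}$.*

*(ii) The event $\{\mathcal L\le2\varepsilon\omega\Psi\}$ has probability at least $1/2$. On this event,*

$$X_1>x_0,\qquad X_J>\theta-\tfrac12\omega h(t^*),\qquad X_J-X_t\le\frac{\zeta\omega\Psi}{2t}\quad(1\le t\le J).$$

**Proof.** Consider any $s\in[m\bar\mu,mM]$ and $z\in[J^{-1/2},1]$. For large $n$ we have $\theta(s)-\omega>x_0$. The Berry–Esseen error for $F$ is $O(1/\omega)$, which is $o(z)$. Hence

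$$F\bigl(\theta(s)+z\omega/2\bigr)\ge\alpha+cz,\qquad F\bigl(\theta(s)-z\omega/2\bigr)\le\alpha-cz .$$

If $X_J\ge\theta(s)+z\omega$, every unit in $[\theta(s)+z\omega/2,\ \theta(s)+z\omega)$ switches, and (EC.2) gives $\ell\ge cJz$ there. If $X_J\le\theta(s)-z\omega$, no unit in $[\theta(s)-z\omega,\ \theta(s)-z\omega/2)$ switches, and (EC.1) gives the same bound. Thus

$$|X_J-\theta(s)|\ge z\omega\quad\Longrightarrow\quad\mathcal L\ge cJ\omega z^2. \tag{EC.6}$$

Since $t^*\le J^{2/3}$, the values of $z$ used below are admissible.

(i) Let $\mathcal A$ be the event in question. Let $\Pr'$ denote probability when the mean demand is $s'=mM-3\omega h(t)$. For large $n$, we have $s'\ge m\bar\mu\ge mM/2$ and $\theta(s')\le\theta-2\omega h(t)$. On $\mathcal A$, therefore, $X_J\ge\theta(s')+\omega\zeta/\sqrt t$. By (EC.6) and Markov's inequality,

$${\Pr}'(\mathcal A)\le C\varepsilon\,t/t^*.$$

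The event $\mathcal A$ depends only on the first $\lfloor t\rfloor$ Poisson counts and on the policy's randomization. Under $\Pr'$, the likelihood ratio of these counts has second moment

$$\exp\Bigl(\frac{\lfloor t\rfloor(mM-s')^2}{\sigma^2s'}\Bigr)\le\exp\Bigl(\frac{18\,t\,h(t)^2}{\sigma^2M}\Bigr)\le(e\,t^*/t)^{1/2}.$$

The Cauchy–Schwarz inequality gives $\Pr(\mathcal A)^2\le C\varepsilon(t/t^*)^{1/2}$.

(ii) The probability bound is Markov's inequality. With $z=h(t^*)/2$, the right side of (EC.6) is $c\zeta^2\omega\Psi/4$. This exceeds $2\varepsilon\omega\Psi$ for small $\varepsilon_0$, which proves the second inequality.

Units in $[X_t,X_J)$ first switch after date $t$. By (EC.2), $\mathcal L\ge a\lfloor t\rfloor(X_J-X_t)$, and so

$$X_J-X_t\le\frac{4\varepsilon\omega\Psi}{at}.$$

This proves the third inequality for small $\varepsilon_0$. At $t=1$ it gives $X_J-X_1\le C\varepsilon m$, because $\omega\Psi\le\omega J\le Cm$. Since $X_J-x_0\ge(M-\mu)m/2$, the first inequality follows. $\square$

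**Proof of Proposition 1(ii).** First let $K\le K_n$. Suppose that $\sup_\lambda E\mathcal L\le\varepsilon\omega\Psi_K$. Apply Lemma EC.4 with $\Psi=\Psi_K\in[J^{1/3},J]$, so that $t^*=u_K$. For $k<K$,

$$\log(u_{k+1}/u_k)=2^{1-k}\log P\ge2^{-K}\log J\ge1 .$$

This has two consequences:

$$\sum_{k\le K}(u_k/t^*)^{1/4}\le C,\qquad h(u_k)\ge\zeta\sqrt{\Lambda/u_k}=\frac{\zeta\Psi_K}{u_{k+1}}\quad(k<K).$$

Take $\varepsilon$ to be a small constant, independent of $K$. By a union bound, with positive probability the event in Lemma EC.4(ii) occurs and $X_{u_k}\le\theta-\omega h(u_k)$ for all $k\le K$. As $h$ is decreasing, we then have $X_J-X_{u_k}>\omega h(u_k)/2$ for all $k\le K$. For $k<K$ this gives

$$X_J-X_{u_k}>\frac{\zeta\omega\Psi_K}{2u_{k+1}}\ge X_J-X_{u_{k+1}}.$$

Hence $x_0<X_{u_1}<\dots<X_{u_K}<X_J$. This requires $K+1$ adjustments, a contradiction.

For $K>K_n$, suppose that $\sup_\lambda E\mathcal L\le\varepsilon\omega J^{1/3}$. Apply the lemma with $\Psi=J^{1/3}$ and $t^*=J^{2/3}$. With positive probability, the event in (ii) occurs and

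$$X_J-X_{t^*}>\tfrac12\omega h(t^*)=\frac{\zeta\omega\Psi}{2t^*}.$$

This contradicts (ii). So every policy has $\sup_\lambda\rho_n\ge c\,\omega J^{1/3}/n\asymp n^{-5/9}\asymp\phi_n(K)$. $\square$

**Proof of Proposition 2.** Let $\mathcal L^\Delta\ge\mathcal L$ denote the loss including surcharges.

*Upper bound.* Again assume $K\le K_n$. Bounds (EC.3) and (EC.4) remain valid, because the first margin has not increased. The argument for (EC.5) now gives $EO_1\le C\omega(1/t_K+\Delta)$. Thus $E\mathcal L\le C\omega(\Psi_K+J\Delta)$.

The expected surcharge is at most

$$\frac\Delta\tau\sum_{k=2}^K(k-1)E(d_{k-1}+d_k)\le C\Delta J\omega\Bigl(\sqrt{\log(e/\Delta)}+K^2J^{-1/8}\sqrt{\log J}\Bigr),$$

where we used $t_2\ge J^{1/4}$. The second term in parentheses is bounded, and $J\omega/n\asymp n^{-1/3}$.

*Lower bound.* The term $\phi_n(K)$ follows from Proposition 1(ii). For the other term, put $\Psi=J\Delta\sqrt{\log(e/\Delta)}$. We may assume $\Psi\ge J^{1/3}$, since otherwise the first term dominates. From $\log(e/\Delta)\le1/\Delta$ we get $t^*=J/\Psi\ge\Delta^{-1/2}\ge1$. Hence $h(1)\ge c\sqrt{\log(e/\Delta)}$.

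Suppose that $\sup_\lambda E\mathcal L^\Delta\le\varepsilon\omega\Psi$ with $\varepsilon$ small. Under $\lambda=M$, with positive probability both $\mathcal L^\Delta\le2\varepsilon\omega\Psi$ and $X_1\le\theta-\omega h(1)$. By Lemma EC.4(ii), the firm then adjusts at date 1 and later adds at least $\omega h(1)/2$. The surcharge on these later units is at least $\Delta\omega h(1)/(2\tau)\ge c\,\omega\Psi$. This is a contradiction for small $\varepsilon$. $\square$

### EC.2.3. Capacity investment with unlimited adjustment opportunities

**Proof of Proposition 3(i) and (ii).** With $K=K_n$ we have $\Psi_K\asymp J^{1/3}$ and $t_K\asymp J^{2/3}$. We apply Lemma EC.1 to the dates in Table 2.

Both range margins exceed $2C_*\omega$ for large $n$. By Lyapunov's inequality, the moment bound of order $q$ implies one of order $\bar q$. We use Lemma EC.3(ii), together with Lemma EC.2(ii) at date 1 and Chebyshev's inequality at date 2. The overshoot terms $J\,EO$ of these two dates are at most

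$$CJ\bigl(m\,n^{(1-\bar q)/\bar q}+\omega e^{-cn^{2/9}}\bigr)\le Cn^{1/\bar q}\qquad\text{and}\qquad CJm^2n^{-5/4}\le Cn^{5/12}.$$

The expected distance terms at the dates $2$, $\lceil\log^2J\rceil$ and $t_2$ are at most

$$Cn^{1/\bar q},\qquad Cn^{5/12}\log^2J,\qquad C\omega t_2\le C\omega\Psi_K\le Cn^{4/9}.$$

Since $5/12<4/9\le1/\bar q$, all five terms are $O(n^{1/\bar q})$.

The remaining terms involve only quantile bands, whose dates at least double. If $q>2$, or if $N$ is fixed, we may take $\xi=1/\omega$. The calculations in (EC.3) and (EC.4) then bound these terms by $C\omega\Psi_K\le Cn^{4/9}$. Hence $E\mathcal L\le Cn^{1/\bar q}$. This proves (ii), and (i) for $q>2$.

For $q=2$ with uniform constants, take $\xi=1$. Summing Lemma EC.3(i) over the quantile dates $t$ bounds the remaining terms by

$$C\omega\sum_t\Bigl[t+J\Bigl(\frac t{t_K}\Bigr)^2t^{-1/2}+\frac1J\Bigr]\le C\omega\bigl(t_K+Jt_K^{-1/2}\bigr)\le Cn^{5/9}.$$

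Thus $\rho_n\le Cn^{-4/9}$. $\square$

**Proof of Proposition 3(iii).** For $q\ge9/4$, apply Proposition 1(ii) with $K=\infty$. The process used there belongs to $\mathcal N_q$ when $B$ is large enough.

*Case $2<q<9/4$.* Let $w=n^{1/q}$ and

$$N(t)=(1-w/n)\,t+\sqrt{\sigma^2-w^2/n}\;Y(t)+w\,\Pi(t/n),$$

where $Y$ is a standard Brownian motion independent of $\Pi$. This process has mean $t$ and variance $\sigma^2t$. Since $w^qE|\Pi(1/n)-1/n|^q$ is bounded by an absolute constant, $N\in\mathcal N_q$ when $B$ is large enough.

Consider the mean demands $s=m\bar\mu$ and $s'=s+w/(1-w/n)$. Both are at most $mM$ for large $n$, and $w/\omega\to\infty$. Let $\mathcal A=\{x_1\ge s+w/2\}$.

- Under $s$, Chebyshev's inequality gives $F(s+w/4)\to1$. On $\mathcal A$, the units in $[s+w/4,\ s+w/2)$ switch, so (EC.2) gives $\mathcal L\ge cJw$.
- Under $s'$, we have $F(s+3w/4)\to0$. On $\mathcal A^c$, each unit in $[s+w/2,\ s+3w/4)$ either never switches or first switches after date 1. By (EC.1) and (EC.2), $\mathcal L\ge cw$.

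Under $s$, the first period contains exactly one jump with probability at least $c/J$. Under $s'$, it contains no jump with probability at least $1/2$. The two conditional laws of $D_1$ are normal with equal means and with variance ratio $s'/s\to1$. Their total variation distance therefore tends to zero. If $\pi$ and $\pi'$ are the corresponding conditional probabilities of $\mathcal A$, then $\pi-\pi'=o(1)$ uniformly over policies. Hence

$$E_s\mathcal L+E_{s'}\mathcal L\ge cw\,(\pi+1-\pi')\ge cw/2 .$$

*Case $q=2$.* Put $y_0=m\bar\mu$, $\nu=\frac12\log(1/\alpha)$ and $\epsilon=J^{-1/3}$. Let $b$ be the positive root of $\nu(5b^2-3\sigma^2b)=\sigma^2y_0$, so that $b\asymp\omega$. Let $\chi=(b-\sigma^2)/(4b-2\sigma^2)$, which tends to $1/4$. Define two laws $\Pr_\pm$ by

$$D_1=y_0+b(Y_1+2Y_2),$$

where $Y_1$ and $Y_2$ are independent Poisson variables with means $\nu\pm\epsilon$ and $\nu\mp\chi\epsilon$.

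By the choice of $b$ and $\chi$, each law has variance $\sigma^2$ times its mean $s_\pm$, and $s_\pm\le mM$ for large $n$. Each law is infinitely divisible, so it is the law of $N_\pm(s_\pm)$ for some $N_\pm\in\mathcal N_2$. On $[y_0,y_0+b)$ we have $F=\alpha\exp(\mp(1-\chi)\epsilon)$.

Let $t=J^{2/3}$ and $\mathcal A=\{X_t\ge y_0+b/2\}$.

- Under $\Pr_-$ and on $\mathcal A$, the units in $[y_0,\ y_0+b/2)$ switch and have $f\ge c\epsilon$. By (EC.2), $\mathcal L\ge cbJ^{2/3}$.
- Under $\Pr_+$ and on $\mathcal A^c$, the units in $[y_0+b/2,\ y_0+b)$ have $f\le-c\epsilon$, and each switches after date $t$ or never. By (EC.1) and (EC.2), again $\mathcal L\ge cbJ^{2/3}$.

Under $\Pr_-$, the likelihood ratio of the first $\lfloor t\rfloor$ pairs of counts has second moment at most $e^{Ct\epsilon^2}\le C$. Hence $\Pr_+(\mathcal A)^2\le C\Pr_-(\mathcal A)$. So either $\Pr_+(\mathcal A^c)\ge1/2$ or $\Pr_-(\mathcal A)\ge c$. Under one of the two laws, $E\mathcal L\ge cbJ^{2/3}\asymp n^{5/9}$. $\square$

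**Proof of Proposition 4.** *The deterministic bound.* Fix a type and put

$$G^d(x)=c_0x+c_1(s-x)^++\bigl[c_a(x-m\mu_0)^++\gamma_a(m\mu_0-x)^+\bigr]/H .$$

Then $V^d=(J+1)E_\lambda[ps-G^d(s)]$, and Assumption 1 gives $G^d(x)-G^d(s)\ge c|x-s|$.

For each $t$, the total adjustment cost of a path is at least the cost of moving directly from $m\mu_0$ to $x_t$. Averaging over $t$, the total cost of the path is at least

$$\sum_{t=0}^J\Bigl[G^d(x_t)+c_1\min\{E(D-x_t)^+,\,E(x_t-D)^+\}\Bigr],$$

where the expectations are over an independent demand $D$. Here we used $E(D-x)^+-(s-x)^+=\min\{E(D-x)^+,E(x-D)^+\}$.

Each summand is at least $G^d(s)$, so $V^*\le V^d$. If $\lambda>0$, each summand is at least $G^d(s)+c\omega$. This follows from the slope bound when $|x_t-s|>\omega$, and from the central limit theorem otherwise. Under the conditions of (ii), therefore,

$$V^d-V^*\ge cJ\omega\asymp n^{2/3}.$$

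*Part (i).* Proposition 3 of QAS states that $V^{ts}=V^d(1-O(n^{-1/3}))$, and truncating the position at zero does not lower the profit. Hence $V^*\asymp n$. Part (i) now follows from (3) and our Proposition 3.

*The QAS heuristics.* Both have $x_0=m\mu_0$ and $x_1=D_1^+$. Take a type $\lambda>\mu_0$ with positive probability. By the central limit theorem, $D_1>s+(C_*+1)\omega$ with probability bounded away from zero. On this event, all units in $[s+C_*\omega,\ s+(C_*+1)\omega)$ switch on at date 1. Lemma EC.2(i), with $u=(1+\alpha)/2$, shows that these units have $f\ge(1-\alpha)/2$. By (EC.2),

$$E\mathcal L\ge cJ\omega\asymp n^{2/3}.$$

The robust band heuristic opens at a minimizer of (2) and has $E\mathcal L=O(\sqrt n)$. Therefore

$$V^*-V^{ms}\ge V^{rb}-V^{ms}\ge cn^{2/3}-O(\sqrt n),$$

and the same holds for $V^{ts}$. $\square$

## EC.3. Remark

**Salvage value.** Suppose that $\gamma_a<0\le c_a+\gamma_a$, $c_0>0$ and $(c_1-c_0)H>c_a$, with unlimited adjustments and $\Delta=0$. Lowering $x_J$ by one unit saves at least $|\gamma_a|/\tau$ in adjustment cost and adds at most $c_1$ in operating cost. For large $n$, it is therefore optimal to set $x_J=0$.

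For such policies, use the identity

$$c_au^++\gamma_au^-=(c_a+\gamma_a)u^+-\gamma_au .$$

The last term sums to a constant along the path. The problem is thus equivalent to one with a period fewer and unit costs $(c_a+\gamma_a,\,0)$, which satisfy Assumption 1. The bounds on $V^*-V^{rb}$ given by (3) and Proposition 3(i) and (ii) carry over if the firm runs the heuristic for these costs and sells its capacity at the last date.
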